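# Bayesian analysis of chaotic ODEs: Bayes factors and the optimal solver accuracy over long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver is accurate enough for Bayesian inference when the Bayes factor between the numerical and the exact model is close to 1 and the two posteriors agree. For a chaotic ODE, the available bounds guarantee this only for step sizes exponentially small in the length of the observation window. We determine the optimal step size, up to logarithms, for a class of autonomous ODEs that includes an open and dense set of the volume contracting hyperbolic strange attractors in three dimensions. Take $n$ observations at unit spacing, Gaussian noise of any fixed level, and a prior density for the initial state. The threshold for a Runge–Kutta method of order $p$ is then $h^p\approx n^{-1/2}$. For a limit cycle it is $h^p\approx n^{-3/2}$, so a chaotic model tolerates a much coarser solver than a periodic one. Near the threshold the numerical clock may drift by almost $\sqrt n$ time units, while the observation times stay fixed. Our main step is to prove that the data cannot detect this drift.

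KEYWORDS: Inverse Problems; Bayes Factors; Runge–Kutta Methods; Hyperbolic Attractors.

## 1 Introduction

### 1.1 Context and issues

Capistrán, Christen and Donnet (2016) proposed to treat an ODE and its discretization as two competing statistical models, and to use the coarsest solver whose Bayes factor against the exact model is nearly 1. For fixed data they showed that this factor is $1+O(h^p)$. Christen, Capistrán and Moreles (2016) bounded its expected deviation from 1 by a multiple of $nKh^p/\sigma$, where $Kh^p$ is the global error of the solver. Xue, Miao and Wu (2010) treat many observations in a fixed window, and Timonen et al. (2022) give a practical diagnostic.

For a chaotic system, $K$ grows exponentially with the length of the window, so these bounds ask for an exponentially small step. However, the marginal likelihood averages over the initial state, and it may be accurate even though individual trajectories are not. We ask how small the step has to be for this average.

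Shadowing is the natural tool. Near a hyperbolic attractor a numerical orbit follows a true orbit, provided that time is reparametrized (Coomes, Koçak and Palmer, 1995). Tupper (2009) relates shadowing to approximation in distribution. Ornstein and Weiss (1991) prove a qualitative statistical stability that also allows a change of time scale. Reich (1999) and Dolgopyat (2004) control long time averages, and McGoff et al. (2015) prove consistency of maximum likelihood for noisily observed hyperbolic maps.

None of these results controls the Bayes factor, because *a likelihood does not allow time to be reparametrized*. A relative error $h^p$ in speed displaces the $i$th observation by about $ih^p$. Comparing orbits one by one therefore works only while $h^pn^{3/2}$ is small.

We show that this barrier is real for limit cycles and disappears for typical dissipative hyperbolic chaos. Up to logarithms, and under explicit nondegeneracy conditions, the thresholds are as follows.

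| Attractor | Threshold for $h^p$ | Steps per trajectory for $p=4$ |
|---|---|---|
| Chaotic (Theorem 1) | $n^{-1/2}$ | $n^{9/8}$ |
| Limit cycle (Theorem 1(a), Proposition 6) | $n^{-3/2}$ | $n^{11/8}$ |

The reason is that a chaotic orbit can make a short detour and rejoin its former path with a small delay. Gaussian noise hides a positive fraction of such detours. Given the data, their delays act as a random perturbation of the clock, and this perturbation absorbs the drift of the solver.

Two earlier ideas enter here. Lalley (1999) observed that unbounded noise can hide a homoclinic detour. Chernov (1998) and Dolgopyat (1998) used the associated delays, through the temporal distance function, to prove decay of correlations.

### 1.2 Notation

The exact model is
$$y_i=f(X(i))+\sigma\xi_i,\quad i=1,\dots,n,\qquad \frac{dX}{dt}=F(X,\theta),\quad X(0)=X_0\in\mathbb R^d,\tag{$\mathcal M$}$$
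where $f$ is real valued and the $\xi_i$ are independent standard normal variables. The pair $(\theta,\sigma)$ has prior $\Pi$. Given this pair, $X_0$ has prior $\nu$. The numerical model $\mathcal M_h$ has the same priors, but $X(i)$ is computed by a Runge–Kutta method of order $p$ with fixed step $h$, where $1/h\in\mathbb N$.

For given $(\theta,\sigma)$, let $P_n^F$ and $P_n^h$ be the laws of $\mathbf y=(y_1,\dots,y_n)$ in the two models, with $X_0$ integrated out. Writing $\|\cdot\|$ for the total variation distance, put
$$D(h,n)=\int\|P_n^F-P_n^h\|\,d\Pi .$$
This is the distance between the two joint laws of $(\theta,\sigma,\mathbf y)$. Let $B=P^h_{\mathbf Y}(\mathbf y)/P_{\mathbf Y}(\mathbf y)$ be the Bayes factor, and let $d_{\rm post}$ be the total variation distance between the two posteriors of $(\theta,\sigma)$. For data drawn from $\mathcal M$,
$$\tfrac12E|B-1|\le D,\qquad E\,d_{\rm post}\le 2D,\qquad D\le\tfrac12E|B-1|+E\,d_{\rm post}.\tag{1}$$
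The first inequality follows by taking marginals. The others follow from the triangle inequality through the joint law with the exact marginal and the numerical posterior. Thus $D\to0$ exactly when both the Bayes factor and the posterior become error free.

We also use the Hellinger distance, $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Its square is jointly convex, and $\|P-Q\|\le\sqrt2H(P,Q)$. Two Gaussian laws with covariance $\sigma^2I$ whose means differ by $e$ are within $|e|/\sigma$ in total variation.

Until Section 4 we fix $(\theta,\sigma)$ and omit $\theta$. The flow of a vector field $G$ is $\Phi_t^G$, the corresponding law of the data is $P_n^G$, and $\Phi_t=\Phi_t^F$. Constants $C,c>0$ may depend on the model and the method, but not on $h$, $n$ or the perturbation of $F$.

Section 2 reduces the problem to a comparison of two flows. Section 3 shows that the drift of the clock is invisible. The main theorem is in Section 4, examples are in Section 5, and Section 6 is a discussion.

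## 2 ODE solvers near a hyperbolic attractor

**Assumption 1.** The functions $F$ and $f$ are smooth and bounded, with bounded derivatives of all orders, and $\sigma>0$. The flow has a hyperbolic attractor $\Lambda$. This is a compact transitive attracting set without equilibria, with an invariant splitting $E^s\oplus\mathbb RF\oplus E^u$ in which $E^s$ is uniformly contracted and $E^u$ is uniformly expanded. The prior $\nu$ has a density and is carried by the basin of $\Lambda$.

Boundedness can be arranged by a cutoff away from the orbits of interest. A stable hyperbolic limit cycle satisfies this assumption.

Let $x,x'\in\Lambda$ lie on the same strong stable leaf. A point $y$ near $x$ on the strong unstable leaf of $x$ slides along its own strong stable leaf to a point $\Phi_{t(y)}y'$, where $y'$ is near $x'$ on the strong unstable leaf of $x'$. The function $t(\cdot)$ is a *temporal distance*. The two foliations are *jointly integrable* if all these functions vanish identically.

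**Assumption 2.** (i) The strong stable foliation is $C^1$ near $\Lambda$. (ii) The strong stable and strong unstable foliations are not jointly integrable.

Conditions of this kind are standard in the study of mixing (Butterley and War, 2020). Condition (i) holds if, for some $t>0$,
$$\sup_{x\in\Lambda}\|D\Phi_t|E^s_x\|\,\|D\Phi_t|E^u_x\|<1$$
(Araújo and Melbourne, 2017, Theorem 4.12). In particular it holds if $d=3$ and $\operatorname{div}F<0$ on $\Lambda$. Condition (ii) is open and dense among attractors that are not periodic orbits (Field, Melbourne and Török, 2007). Both hold on nonempty open sets of vector fields in every dimension $d\ge3$ (Araújo, Butterley and Varandas, 2016).

### 2.1 Replacing the solver by a flow

Let $\Psi$ be the map given by $1/h$ steps of the solver. Backward error analysis (Hairer, Lubich and Wanner, 2006, Chapter IX) provides a modified field
$$G_h=F+h^pF_p+\dots+h^{18p}F_{18p}$$
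whose time $h$ map agrees with one step up to $O(h^{18p+2})$. Both maps are smooth in $(h,x)$, so the same holds for their derivatives in $x$. Summing over $1/h$ steps gives
$$\eta:=\|\Psi-\Phi_1^{G_h}\|_{C^2}\le Ch^{18p+1}.$$
Chaos amplifies this remainder exponentially along an orbit. Its effect on the law of the data is only polynomial.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\nu$ has a Lipschitz density with compact support in the basin. For small $h$ we have $\|P_n^h-P_n^{G_h}\|\le Cn^6\eta$. In particular this distance is $O(h)$ when $n\le h^{-3p}$.*

*Proof.* We use the deformation method of Moser (1965) in the space of paths. We may assume that $n^6\eta$ is small. For $0\le s\le1$ and $x=(x_0,\dots,x_n)$, put
$$\Psi_s=(1-s)\Phi_1^{G_h}+s\Psi,\qquad E_s(x)=\big(x_{i+1}-\Psi_s(x_i)\big)_{0\le i<n}.$$
In Euclidean operator norms, $DE_s$ and $D^2E_s$ are bounded independently of $n$. Also $|\partial_sE_s|\le C\sqrt n\,\eta$ and $\|D\partial_sE_s\|\le C\eta$.

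Let $x$ be an orbit of $\Psi_0$ starting near the support of $\nu$. Along it, the invariant spaces $E^s\oplus\mathbb RG_h$ have bounded forward growth, and the quotients by these spaces are uniformly expanded. To solve $DE_0(x)v=e$, first solve backwards in the quotients and lift orthogonally, which gives a vector of norm at most $C|e|$. The residual lies in the invariant spaces and can be removed by solving forwards. The result satisfies $|v|\le Cn|e|$.

Hence the least singular value of $DE_s$ is at least $c/n$ on a neighbourhood of these orbits of radius $c/n$. On that neighbourhood define
$$w_s=-DE_s^{\top}(DE_sDE_s^{\top})^{-1}\partial_sE_s .$$
We have $|w_s|\le Cn^{3/2}\eta$ and $\|Dw_s\|\le Cn^{9/2}\eta$, so $|\operatorname{div}w_s|\le Cn^6\eta$. Started at or very near one of the orbits, the flow $\mathcal T_s$ of $w_s$ stays in the neighbourhood up to $s=1$. It satisfies
$$E_1\circ\mathcal T_1=E_0,\qquad \det D\mathcal T_1=1+O(n^6\eta).$$

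Each change of variables $x\mapsto(x_0,E_s(x))$ has Jacobian 1. In these variables $\mathcal T_1$ has the form $(x_0,e)\mapsto(R(x_0,e),e)$. Therefore $R=R(\cdot,0)$ is injective, has Jacobian $1+O(n^6\eta)$, and moves points by $O(n^{3/2}\eta)$. Since the density of $\nu$ is Lipschitz, $\|R_*\nu-\nu\|\le Cn^6\eta$.

The whole $\Psi$-orbit of $R(x_0)$ is within Euclidean distance $Cn^{3/2}\eta$ of the $\Psi_0$-orbit of $x_0$. The bound for Gaussian laws completes the proof. ∎

### 2.2 Symbolic description and the initial state

We recall the symbolic description of hyperbolic attractors (Bowen, 1973; Bowen and Ruelle, 1975) and its dependence on the field (Contreras, 1992; Ruelle, 2008, Sections 9–14). For the facts about Gibbs measures, see Parry and Pollicott (1990). A sequence $\omega$ is written $aq$, with *past* $a=\omega_{\le0}$ and *future* $q=\omega_{>0}$. All words and sequences are understood to be admissible.

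**Proposition 2 (known).** *Under Assumption 1 there are a mixing subshift of finite type $\Sigma$ with shift $S$, a Hölder space $\mathcal H$ on $\Sigma$, and $\lambda<1$ with the following properties. Each $G$ near $F$ in $C^4$ has a hyperbolic attractor $\Lambda_G$, a coding $\pi_G:\Sigma\to\Lambda_G$, a return time $r_G>0$ and a Gibbs measure $\mathbb P_G$, such that:*

1. *$\Phi^G_{r_G(\omega)}\pi_G(\omega)=\pi_G(S\omega)$, and $r_G$ depends only on the past.*
2. *If $(\omega,T_0)$ has law proportional to $\mathbb P_G(d\omega)\,dT_0$ on $-r_G(\omega)<T_0\le0$, then $X(t)=\Phi^G_{t-T_0}\pi_G(\omega)$ is stationary. Its law is the physical (SRB) measure $\mu_G$, whose support is $\Lambda_G$.*
3. *Put $g_G(\omega)=\mathbb P_G(\omega_0\mid\omega_{<0})$. Then $\pi_G,r_G,\log g_G\in\mathcal H$ and $\mathbb P_G\in\mathcal H^*$ are $C^1$ functions of $G$, as is $\mu_G(f)$.*
4. *A function $\chi\in\mathcal H$ changes by at most $C\|\chi\|_{\mathcal H}\lambda^k$ when $\omega$ is altered outside $[-k,k]$. Moreover $|\mathbb E_G(\chi\circ S^k\mid\omega_{\le0})-\mathbb E_G\chi|\le C\|\chi\|_{\mathcal H}\lambda^k$.*
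5. *The sets $\pi_F\{\omega_0=j\}$ are Markov rectangles. Their unstable slices $W(a)=\{\pi_F(aq)\}$ lie in strong unstable leaves and are the closures of their interiors there. Given $a$, the law of $\pi_F(aq)$ has a density on $W(a)$ bounded above and below.*

The return time is made a function of the past by Sinai's lemma. This is a bounded linear operation, so it preserves the dependence on $G$.

We drop the subscript $F$ from $\pi$ and $r$. The time needed to go from $\pi(\omega)$ to $\pi(S^k\omega)$ is $t_k(\omega)$, so that $t_0=0$ and $t_{k+1}-t_k=r\circ S^k$. We often use *bounded distortion*: the conditional laws of the future given two pasts with the same last symbol have a bounded density ratio.

The model in item 2 will be called the *stationary model* of $G$. The next lemma connects it to the prior $\nu$.

**Lemma 1.** *Let $\nu$ have a continuous density with compact support in the basin. There are a bounded random vector $V$, a bounded continuous function $\beta\ge0$, and points $\Xi_G(z,v)$ depending continuously on $G$, $z\in\Lambda_G$ and $v$, such that*
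$$|\Phi^G_t\Xi_G(z,v)-\Phi^G_tz|\le Ce^{-ct}\qquad(t\ge0).$$
*Moreover, if $\nu_G$ is the law of $\Xi_G(z,V)$ with $z\sim\mu_G$ independent of $V$, then $\beta\nu_G\to\nu$ in total variation as $G\to F$.*

*Proof.* Let $V$ have a smooth radial density, positive exactly on a small open ball about 0. Let $\Xi_G(z,v)$ be the point of the local strong stable leaf of $z$ that has the same orthogonal projection on $z+E^s_G(z)$ as $z+v$.

By a partition of unity, $\mu_G$ is a mixture, of bounded total weight, of measures on weak unstable discs with continuous densities vanishing at the edge. The strong stable foliation is absolutely continuous (Pugh and Shub, 1972). Thus Lebesgue measure on the union of the stable leaves through such a disc is the product of disc volume and leaf volume, times a positive continuous Jacobian. The bounds and moduli of continuity in these statements depend only on the hyperbolicity constants and the norm of the field. Hence the $\nu_G$ have uniformly bounded, equicontinuous densities.

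Since $\nu_G\to\nu_F$ weakly, the densities converge uniformly. The density of $\nu_F$ is positive near $\Lambda$, because $\mu_F$ has full support and the local stable leaves fill a neighbourhood of $\Lambda$. Replacing $\Xi_G(z,v)$ by $\Phi^G_{-t}\Xi_G(\Phi^G_tz,v)$, for a fixed large $t$, makes it positive on the support of $\nu$. Take $\beta=d\nu/d\nu_F$. ∎

## 3 The clock of a noisily observed orbit

In this section Assumptions 1 and 2 hold unless stated otherwise. We take
$$\|G-F\|_{C^4}\le\varepsilon,\qquad \ell=\lceil A|\log\varepsilon|\rceil .$$
The constant $A$ is so large that every quantity of the form $e^{-c\ell}$ met below is at most $\varepsilon^{10}$. None of these rates $c$ depends on $A$. We then take $\varepsilon$ small.

### 3.1 Detours and their delays

Let $w^0,w^1$ be two words of the same length and with the same last symbol. Replacing $w^0$ by $w^1$ between a past $a$ and a future $q$ delays the remote future of the orbit by
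$$\Gamma(a,q)=\sum_{k\ge1}\big[r(S^k(aw^1q))-r(S^k(aw^0q))\big].$$
The following lemma is the only place where Assumption 2 is used.

**Lemma 2.** *There are $k_0$ and $c_0>0$ such that every symbol $j$ can be followed by two such words $w^0,w^1$, of length $k_0$, with the following property. For every past $a$ ending in $j$, if $q$ has its $\mathbb P_F$-conditional law given the past $aw^0$, then the law of $\Gamma(a,q)$ dominates $c_0$ times Lebesgue measure on $[0,c_0]$.*

*Proof.* For pasts $a,a'$ with the same last symbol, put
$$\Delta(a,a';q)=\sum_{k\ge1}\big[r(S^k(a'q))-r(S^k(aq))\big].$$
Flowing $\pi(a'q)$ for the time $r(a')-r(a)+\Delta$ brings it to the strong stable leaf of $\pi(aq)$. As a function of $\pi(aq)\in W(a)$, therefore, $\Delta$ is a temporal distance plus a constant. By Assumption 2(i) it is $C^1$ on every ball in $W(a)$, with derivative bounded uniformly in $a'$.

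By Assumption 2(ii), some temporal distance has nonzero derivative on an open part of an unstable leaf. That part contains a point whose forward orbit is dense in $\Lambda$. Temporal distances are invariant under the flow. Move this point and its partner on the same stable leaf forward, until the first is well inside a rectangle and the second is close enough to lie over the same rectangle. We obtain pasts $a^0,a^1$ and a ball $B_0\subset W(a^0)$ on which $\Delta_*=\Delta(a^0,a^1;\cdot)$ is not constant. Choose $q_*$ such that $\Delta_*(q_*)$ lies strictly between two values taken on $B_0$.

For large $k$, choose words $u^0,u^1$ of equal length that begin with the same $k$ symbols and end with the last $k$ symbols of $a^0,a^1$ respectively. Choose a word $v$ that begins with the first $k$ symbols of $q_*$ and can precede $u^0$. Put
$$w^0=u^1vu^0,\qquad w^1=u^0vu^1,$$
and prefix both by a connecting word of fixed length that can follow $j$.

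We evaluate $\Gamma$ in pieces. Apart from its first $k$ symbols, each $u^i$ contributes the same amount to both sequences, up to $O(\lambda^k)$. The first copy of the common $k$ symbols contributes equally to both. The word $v$ and the second copy together contribute $-\Delta_*(q_*)+O(\lambda^k)$. The future contributes $\Delta_*(q)+O(\lambda^k)$. Hence, uniformly in $a$ and $q$,
$$\Gamma(a,q)=\Delta_*(q)-\Delta_*(q_*)+O(\lambda^k).$$

Fix $k$ large. There are then two small balls in $B_0$, independent of $a$, with $\Gamma<0$ on one and $\Gamma>c$ on the other. Moreover $\Gamma(a,\cdot)$ is uniformly Lipschitz on $B_0$, because it differs by a constant from $\Delta(a^0,aw^1;\cdot)-\Delta(a^0,aw^0;\cdot)$.

Join the two balls by a family of parallel segments in a chart. On each segment $\Gamma$ takes every value in $[0,c]$. The preimage of a Borel set $I\subset[0,c]$ thus has length at least $|I|/C$ on each segment. Fubini's theorem, Proposition 2(5) and bounded distortion give the result. ∎

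For each word $a$ of length $\ell$, fix an infinite past $\bar a$ ending in $a$. The *truncated chain* of $G$ draws each new symbol from its $\mathbb P_G$-conditional law given $\bar a$, where $a$ consists of the last $\ell$ symbols. Over $k$ steps, its density ratio to the true conditional law is $e^{O(k\lambda^\ell)}$. Its density ratio to the truncated chain of $F$ is $e^{O(k\varepsilon)}$.

A *cell* consists of a *slot* of $k_0$ symbols followed by $\ell$ further symbols.

**Lemma 3.** *There is $c_1>0$ such that the following holds for $0<\delta\le c_0$. Draw consecutive cells from the truncated chain of $G$, after a given word of length $\ell$. With auxiliary randomness, some cells can be declared active and given marks $U\in[0,\delta]$ so that:*

1. *The cells are active independently with probability $c_1\delta$, and the marks are independent and uniform.*
2. *Each active slot contains $w^s$ with $s\in\{0,1\}$. Given the active set, the marks and all symbols outside active slots, the variables $s$ are independent fair coins.*
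3. *In any sequence containing the given word and these cells, turning one coin from 0 to 1 produces the delay $U+O(\lambda^\ell)$. If $r_G$ is used in place of $r$, the delay is $U+O(\varepsilon)$.*

*Proof.* Let $a$ be the word of length $\ell$ preceding a cell. By Lemma 2, the law of $q$ given $\bar aw^0$ dominates a measure under which $\Gamma(\bar a,q)$ has density exactly $c_0$ on $[0,\delta]$ and zero elsewhere. Multiply this measure by $c_1/(2c_0)$. Let $\alpha_a(v,dU)$ be its image under the map sending $q$ to its first $\ell$ symbols and to $\Gamma(\bar a,q)$.

For small $c_1$, bounded distortion gives $\alpha_a(v,[0,\delta])\le P(w^sv\mid a)$ for both values of $s$, where $P$ is the law of the truncated chain. When the cell equals $w^sv$, declare it active with mark in $dU$ with probability $\alpha_a(v,dU)/P(w^sv\mid a)$.

The outcome (active, $s,v,U$) then has weight $\alpha_a(v,dU)$. Summing over $s$ and $v$ gives $c_1\,dU$ whatever $a$ is, which proves item 1. The weight does not involve $s$, and later symbols depend on the cell only through $v$, which proves item 2. Finally, $\Gamma$ is determined up to $O(\lambda^\ell)$ by $a$ and $v$, and it is a bounded linear functional of $r\in\mathcal H$. This proves item 3. ∎

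We always use $M=\lceil2\ell/(c_1\delta)\rceil$ cells. By Chernoff's bound, at least $\ell$ of them are active, except with probability $e^{-\ell/4}$.

### 3.2 Correcting the clock without being noticed

Put
$$\delta=\ell^{-5},\qquad m=\ell+M(k_0+\ell)\asymp\ell^7,\qquad L=\lfloor\tfrac12\ell\min r\rfloor .$$
A *state* is a triple $z=(a,\tau,N)$. Here $a$ is a word of length $\ell$, $\tau$ is a clock reading, and $N$ is the index of the last observation made. We require $|\tau-L-N|\le2$. Observations lag behind the clock by $L$, so that they hardly depend on symbols not yet drawn.

Given $z$ and a *correction* $\zeta\in[-\frac12,\frac12]$, a *block* is generated as follows.

1. Draw $m$ symbols after $a$ from the truncated chain of $F$. Read them as $\ell$ symbols followed by $M$ cells.
2. Activate cells as in Lemma 3. If at least $\ell$ are active, select the first $\ell$, with coins $s=(s_j)$ and marks $U_j$. Otherwise select none. Extend the symbols to a sequence $\omega^s$, with past $\bar a$ and a fixed continuation depending only on the last symbol. Let $\omega^0$ be the same sequence with all selected coins set to 0.
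3. Put $N'=\lfloor\tau+t_m(\omega^0)-L\rfloor$ and draw
$$y_i=f\big(\Phi_{i-\tau}\pi(\omega^s)\big)+\sigma\xi_i,\qquad N<i\le N'.$$
4. Declare *success* or *failure* by a randomized rule based on the preceding steps. Put
$$\tau'=\tau+t_m(\omega^0)+\sum_js_jU_j+\varepsilon Z+\zeta\,\mathbf 1_{\rm success},\tag{2}$$
where $Z$ is independent and has a fixed smooth density $\psi$ supported in $[-1,1]$.

The *output* consists of the first $\ell$ symbols, the observations, the success flag, and the new state $(a',\tau',N')$, where $a'$ is the word of the last $\ell$ symbols. Let $K_\zeta(z)$ be its law.

**Proposition 3.** *The rule in step 4 can be chosen independently of $\zeta$ so that, for every state $z$,*
$$P(\text{success})\ge c_2>0,\qquad H^2\big(K_\zeta(z),K_0(z)\big)\le C\ell^{11}\zeta^2 .$$

*Proof.* If no cells are selected, declare failure. Otherwise condition on everything drawn in steps 1 and 2 except $s$. Then $s$ is uniform on $\{0,1\}^\ell$ and $N'$ is fixed. Let $\mathbf f(s)$ be the mean of the observations.

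*The effect of the coins on the mean.* For an observation $i$, let $k$ satisfy $t_k(\omega^0)\le i-\tau<t_{k+1}(\omega^0)$. We have
$$\Phi_{i-\tau}\pi(\omega^s)=\Phi_{i-\tau-t_k(\omega^s)}\pi(S^k\omega^s).$$
Turning a coin whose slot is at distance $k'$ from $k$ changes $\pi(S^k\omega^s)$ by $O(\lambda^{k'})$. By Lemma 3(3), it changes $t_k(\omega^s)$ by $O(\delta+\lambda^{k'})$. The flow time on the right therefore stays bounded, and $\mathbf f_i$ changes by $O(\delta+\lambda^{k'})$.

Let $I_j$ be the set of observations whose nearest selected slot is the $j$th, with ties broken arbitrarily. For these observations all other slots are at distance at least $\ell/2$. Let $\mathbf u_j$ be the change in $\mathbf f$ caused by turning only coin $j$ from $s=0$, restricted to $I_j$. Then
$$\mathbf f(s)=\mathbf f(0)+\sum_js_j\mathbf u_j+\mathbf e(s),$$
where the $\mathbf u_j$ have disjoint supports and
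$$|\mathbf u_j|^2\le C(1+m\delta^2)\le C,\qquad|\mathbf e(s)|\le C\ell\delta\sqrt m\le C\ell^{-1/2}.\tag{3}$$

*Hiding the coins.* Split the noise into two independent halves of variance $\sigma^2/2$. This writes the observations as $\mathbf f(0)+\mathbf y'+\mathbf y''$, where $\mathbf y'$ has mean $\sum s_j\mathbf u_j$ and $\mathbf y''$ has mean $\mathbf e(s)$.

We use the splitting device of Nummelin (1978). Suppose that a variable has density $p_s$, and that $p_s\ge p_*$ for all $s$, where $p_*\ge0$ has integral $\gamma$. Declare the variable *erased* with probability $p_*/p_s$, evaluated at its value. Erasure has probability $\gamma$ whatever $s$ is, and the law of an erased variable does not involve $s$.

The restriction of $\mathbf y'$ to $I_j$ has one of two Gaussian densities, according to $s_j$. By (3), the integral of their minimum is bounded below. For the $2^\ell$ possible densities of $\mathbf y''$, with $\xi$ a standard Gaussian vector,
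$$\int\min_sp_s=E\exp\min_s\Big(\frac{\sqrt2\,\langle\mathbf e(s),\xi\rangle}{\sigma}-\frac{|\mathbf e(s)|^2}{\sigma^2}\Big)\ge c .$$
The inequality follows from Jensen's inequality, since the expected maximum of the $2^\ell$ variables $-\langle\mathbf e(s),\xi\rangle$ is at most $C\sqrt\ell\max_s|\mathbf e(s)|\le C$.

Apply the device to each $\mathbf y'|_{I_j}$ and to $\mathbf y''$, always with the same constant $\gamma>0$. Let $\mathcal E$ be the set of erased indices $j$. Declare success if $\mathbf y''$ is erased and $|\mathcal E|\ge\gamma\ell/2$. This is a rule of the required form, since $\mathbf y'$ can be drawn from its conditional law given steps 1–3. For small $\varepsilon$, success has probability at least $\gamma/2$.

The construction has two further consequences. Given success and $\mathcal E$, the marks are still independent and uniform, because the erasure probabilities are constant. Given also $\mathbf y'$, $\mathbf y''$, the other coins and the variables on which we first conditioned, the coins $(s_j)_{j\in\mathcal E}$ are still independent and fair.

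*The law of the clock.* Reveal all variables except, on success, $Z$ and $(s_j)_{j\in\mathcal E}$. The revealed variables have a law that does not involve $\zeta$, and they determine the whole output except $\tau'$. On failure, $\tau'$ does not involve $\zeta$ either. On success it equals a revealed quantity, plus $\zeta$, plus
$$\sum_{j\in\mathcal E}s_jU_j+\varepsilon Z .$$
Let $\rho$ be the conditional density of this last variable. It is supported in an interval of length at most $2\ell\delta$. By Fourier inversion,
$$\|\rho''\|_\infty\le\int b^2\,|\hat\psi(\varepsilon b)|\prod_{j\in\mathcal E}|\cos(bU_j/2)|\,db .$$
For $|b|\ge1/\delta$ we have $E|\cos(bU_j/2)|\le\varrho$, where $\varrho<1$ is an absolute constant. Averaging over the marks gives
$$E\|\rho''\|_\infty\le C\delta^{-3}+C\varrho^{\gamma\ell/2}\varepsilon^{-3}\le C\delta^{-3}.$$

A nonnegative $C^2$ function satisfies Glaeser's inequality $(\rho')^2\le2\rho\|\rho''\|_\infty$, by Taylor's formula. Thus $\sqrt\rho$ is Lipschitz, and
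$$H^2\big(\rho(\cdot-\zeta),\rho\big)\le\frac{\zeta^2}2\int\big((\sqrt\rho)'\big)^2\le\zeta^2\ell\delta\,\|\rho''\|_\infty .$$
The expectation is at most $C\zeta^2\ell\delta^{-2}=C\ell^{11}\zeta^2$. Forgetting the revealed variables can only decrease $H$. ∎

### 3.3 Error control for the law of the data

Let $Q_n^G$ be the joint law of $T_0$, the symbols $\omega_{-\ell+1},\dots,\omega_\ell$ and the observations $y_1,\dots,y_n$ in the stationary model of $G$.

**Proposition 4.** *For small $\varepsilon$ and all $n\ge1$,*
$$\|Q_n^G-Q_n^F\|\le C\varepsilon\sqrt n\,|\log\varepsilon|^{10}.\tag{4}$$
*Under Assumption 1 alone, $\|Q_n^G-Q_n^F\|\le C\varepsilon(n+\ell)^{3/2}$.*

*Proof.* The conditional probability of an event concerning the next $\ell$ symbols has bounded Hölder norm as a function of the past. It changes by $O(\ell\varepsilon)$ when $F$ is replaced by $G$. By Proposition 2(3), the stationary laws of a word of length $\ell$ are therefore within $C\ell\varepsilon$. Since $r_G=r+O(\varepsilon)$ is determined up to $O(\varepsilon)$ by the last $\ell$ symbols, the same bound holds for the two laws of
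$$z_0=\big(\omega_{-\ell+1}\cdots\omega_0,\ T_0,\ \lfloor T_0-L\rfloor\big).$$

For the second assertion, couple the models so that $z_0$ and the next $Cn+\ell$ symbols agree, except with probability $C(n+\ell)\varepsilon$. When they agree, the means of each observation differ by $O(n\varepsilon)$. The bound for Gaussian laws gives the claim.

For (4) we may assume $n\varepsilon^2\le1$. Choose $J=\lceil Cn/m\rceil$ so that $J$ blocks always produce $y_1,\dots,y_n$. Let $\mathcal R$ be the law obtained by drawing $z_0$ from the model of $F$ and running $J$ blocks with kernel $K_0$. We discard the last clock reading. It suffices to show that $Q_n^G$ is within the bound (4) of the corresponding marginal of $\mathcal R$, since this also applies to $G=F$.

*An intermediate process.* Draw $(\omega,T_0)$ from the stationary model of $G$, and let
$$T_j=T_0+\sum_{0\le k<jm}r_G(S^k\omega).$$
This is the true time at which block $j$ begins. Starting from $z_0$, generate the blocks $j=0,\dots,J-1$ with two changes. Use the symbols $\omega_{jm+1},\dots,\omega_{jm+m}$ in step 1, and use the correction $\zeta_j=T_j-\tau_j$ in step 4.

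Then $\zeta_0=0$. By (2) and Lemma 3(3),
$$\zeta_{j+1}=\zeta_j\mathbf 1_{\rm failure}+O(m\varepsilon).$$
Each success thus removes the accumulated drift. Stop this construction if $\ell$ consecutive blocks fail. Until then,
$$|\zeta_j|\le C\ell m\varepsilon.\tag{5}$$

Condition on $T_0$, on $\omega_{\le jm}$ and on everything drawn in earlier blocks. These blocks use no later symbols. Hence the new symbols have density $1+O(m\varepsilon)$ with respect to the truncated chain of $F$. In particular the conditional probability of success is at least $c_2/2$. The probability of stopping is at most $J(1-c_2/2)^\ell\le\varepsilon$.

*Comparison with $\mathcal R$.* After a stop, continue with the kernel $K_0$. Before a stop, the conditional law of the output of block $j$ is within Hellinger distance $Cm\varepsilon$ of $K_{\zeta_j}(z_j)$. By Proposition 3 and (5), its squared distance from $K_0(z_j)$ is at most $C\ell^{13}m^2\varepsilon^2$. For the last block, whose clock reading is discarded, the bound is $Cm^2\varepsilon^2$.

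By convexity, these bounds remain true when we condition only on $z_0$ and the earlier outputs. They hold for every history. Integrating the affinities $1-H^2$ from the last block to the first bounds the total squared distance by
$$C(J-1)\ell^{13}m^2\varepsilon^2+Cm^2\varepsilon^2\le Cn\varepsilon^2\ell^{20},$$
if both processes start from the same law of $z_0$. Changing that law adds $C\ell\varepsilon$ in total variation.

*Comparison with the model of $G$.* Before a stop, the mean used for $y_i$ in block $j$ and its true mean are, respectively,
$$f\big(\Phi_{i-\tau_j}\pi(\omega^s)\big)\qquad\text{and}\qquad f\big(\Phi^G_{i-T_j}\pi_G(S^{jm}\omega)\big).$$
The sequences $\omega^s$ and $S^{jm}\omega$ agree on $(-\ell,m]$. By the choice of $L$, the time $i-\tau_j$ is within a bounded distance of $t_k(\omega^s)$ for some $k\in[-2\ell/3,\,m-c\ell]$. For this $k$, the points $\pi(S^k\omega^s)$ and $\pi_G(S^{jm+k}\omega)$ differ by $O(\varepsilon)$. The times at which the two orbits pass through them differ by $O(m\varepsilon)+|\zeta_j|$. Hence the two means differ by $O(\ell m\varepsilon)$.

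Now continue after a stop with the true means, which changes the law by at most $\varepsilon$. Condition on $(\omega,T_0)$ and on the independent random numbers used in steps 2 and 4. Given the earlier observations, each $y_i$ is then Gaussian with variance $\sigma^2$ and mean within $O(\ell m\varepsilon)$ of the true one. By the chain rule, the relative entropy with respect to $Q_n^G$ is at most
$$Cn\ell^2m^2\varepsilon^2\le Cn\varepsilon^2\ell^{16}.$$
Pinsker's inequality and the triangle inequality give (4). ∎

For the converse we need the fluctuations of the sample mean. The same coins rule out resonance between the flow and the sampling times, uniformly in $h$.

**Proposition 5.** *Let $G$ be $F$ or $G_h$, let $\varepsilon=Ch^p$, and let $n\le h^{-3p}$. In the stationary model of $G$,*
$$\Big\|\frac1n\sum_{i=1}^nf(X(i))-\mu_G(f)\Big\|_{L^2}\le C\Big(\frac\ell{\sqrt n}+\varepsilon^{3/2}\Big).$$

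*Proof.* Subtract a constant so that $\mu_G(f)=0$. Put $I_b(\chi)=\int_0^n\chi(X(t))e^{\mathrm ibt}dt$. The Euler–Maclaurin formula, with its remainder expanded in a Fourier series, gives
$$\sum_{i=1}^nf(X(i))=I_0(f)+O(1)+\sum_{b\in2\pi\mathbb Z\setminus\{0\}}b^{-4}I_b\big((G\cdot\nabla)^4f\big).\tag{6}$$

Let $t_j^G$ be the sums of $r_G$, and let $k=\lfloor n/\mathbb E_Gr_G\rfloor$. The law of $\omega$ has bounded density with respect to $\mathbb P_G$, and Proposition 2(4) gives $\|t_k^G-n\|_{L^2}\le C\sqrt n$. Up to a factor of modulus 1 and an error $O(\sqrt n)$ in $L^2$, we can therefore replace $I_b(\chi)$ by
$$\sum_{0\le j<k}e^{\mathrm ibt_j^G}\chi_b(S^j\omega),\qquad \chi_b(\omega)=\int_0^{r_G(\omega)}\chi(\Phi_t^G\pi_G\omega)e^{\mathrm ibt}dt .$$
The Hölder norms of the $\chi_b$ are bounded uniformly in $b$. For $b=0$ and $\chi=f$ the summands are centred, so $\|I_0(f)\|_{L^2}\le C\sqrt n$.

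Let $2\pi\le|b|\le\varepsilon^{-1/2}$ and $C\ell^2\le j\le k$. Apply Lemma 3 with $\delta=c_0$, placing the $M$ cells between positions $\ell$ and $j-\ell$. Passing to the truncated chain of $G$ up to position $j+\ell$ costs $O(\varepsilon^5)$.

Given everything except the coins, $\chi_b(\omega)$ and $\chi_b(S^j\omega)$ are constant up to $O(\lambda^\ell)$. Up to $O(\ell\lambda^\ell)$, the time $t_j^G$ is an affine function of the coins, with coefficients $U_i+O(\varepsilon)$. Average first over the coins and then over the marks. This gives
$$\big|\mathbb E_G\big[e^{\mathrm ibt_j^G}(\chi_b\circ S^j)\overline{\chi_b}\big]\big|\le C(\varrho_1+C\varepsilon^{1/2})^\ell+Ce^{-\ell/4}+C\varepsilon^5\le C\varepsilon^4,$$
where $\varrho_1=\sup_{|b|\ge2\pi}E|\cos(bU/2)|<1$.

Expanding the square of the sum yields $\|I_b\|_{L^2}\le C(\ell\sqrt n+n\varepsilon^2)$. For $|b|>\varepsilon^{-1/2}$ we use $|I_b|\le Cn$, so these terms contribute $O(n\varepsilon^{3/2})$ to (6). ∎

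## 4 Bayes factors and the optimal step size

Let
$$\kappa=\frac{d}{d\varepsilon}\,\mu_{F+\varepsilon F_p}(f)\Big|_{\varepsilon=0}$$
be the response of the mean observation to the leading error term of the solver.

**Theorem 1.** *Suppose that Assumption 1 holds for $\Pi$-almost every $(\theta,\sigma)$. Let $h\to0$, with $n$ depending on $h$ in any way.*

*(a) If $h^pn^{3/2}\to0$, then $D(h,n)\to0$.*

*(b) Suppose that Assumption 2 also holds almost everywhere. If*
$$h^p\sqrt n\,|\log h|^{10}\to0,$$
*then $D(h,n)\to0$. Thus the Bayes factor tends to 1 in mean, and the expected total variation distance between the exact and numerical posteriors of $(\theta,\sigma)$ tends to 0.*

*(c) Suppose that Assumption 2 holds and $\kappa\ne0$ almost everywhere. If*
$$h^p\sqrt n/|\log h|\to\infty,$$
*then $D(h,n)\to1$.*

*Proof.* By dominated convergence we may fix $(\theta,\sigma)$. Changing $\nu$ changes $P_n^F$ and $P_n^h$ by at most the same amount in total variation, uniformly in $h$ and $n$. We may therefore assume that $\nu$ has a Lipschitz density with compact support in the basin.

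We may also assume $n\le h^{-3p}$. This is automatic in (a) and (b), and in (c) we can discard observations. By Proposition 1, it remains to compare $P_n^F$ with $P_n^{G_h}$. Put $\varepsilon=Ch^p$.

Let $G$ be $F$ or $G_h$. By Lemma 1, $P_n^G$ is obtained from the stationary model, up to $o(1)$, by two operations. We weight by $\beta(\Xi_G)$, where $\Xi_G=\Xi_G(X(0),V)$, and we add to $y_i$ the transient
$$e_i=f(\Phi_i^G\Xi_G)-f(X(i)),\qquad|e_i|\le Ce^{-ci}.$$
The weight and the square summable sequence $(e_i)$ depend continuously on $G$ and on $(\omega,T_0,V)$, which ranges over a compact set. Up to errors tending uniformly to 0, they can be replaced by functions of $(T_0,\omega_{-\ell+1},\dots,\omega_\ell,V)$ that do not depend on $G$. Using the bound for Gaussian laws, we obtain
$$\|P_n^{G_h}-P_n^F\|\le C\|Q_n^{G_h}-Q_n^F\|+o(1),\tag{7}$$
uniformly in $n$. Parts (a) and (b) follow from Proposition 4 and (1).

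In case (c), Proposition 5 shows that the sample mean of the $y_i$ is $\mu_G(f)+o_P(h^p)$ in the stationary model. A bounded weight and a summable transient preserve this property, so it also holds under $P_n^G$. Since
$$\mu_{G_h}(f)-\mu_F(f)=\kappa h^p+o(h^p),$$
the sample mean separates the two laws with error probabilities tending to 0. ∎

The derivation of (7) applies to any fields tending to $F$ in $C^4$. It therefore also limits what the data can reveal about $\theta$.

**Corollary 1.** *Let $\theta\mapsto F(\cdot,\theta)$ be Lipschitz into $C^4$. Fix $\sigma$ and $\nu$, and suppose that Assumptions 1 and 2 hold at $\theta_0$. If*
$$|\theta_n-\theta_0|=o\big(n^{-1/2}(\log n)^{-10}\big),$$
*then the laws of the data under $\theta_n$ and $\theta_0$ merge in total variation. Hence, for any $\alpha>1/2$, no estimator of $\theta$ converges at rate $n^{-\alpha}$ uniformly on a neighbourhood of $\theta_0$.*

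*Proof.* Apply (4) and (7) with $\varepsilon=\max(C|\theta_n-\theta_0|,1/n)$. An estimator with rate $n^{-\alpha}$ would separate $\theta_0$ from points at distance $n^{-\alpha'}$, for $1/2<\alpha'<\alpha$. ∎

Several comments are in order.

- Prediction is covered. By the argument for (1), the two posterior predictive laws of the next $k$ observations are within $2D(h,n+k)$ on average.

- In case (c), if $(\theta,\sigma)$ is known, the Bayes factor tends to 0 in probability. For a general prior, (1) shows that the Bayes factor and the posterior cannot both be accurate.

- Corollary 1 includes a pure time scale parameter, $F(x,\theta)=\theta F(x)$. For a periodic signal such a parameter can be estimated at rate $n^{-3/2}$ (Hannan, 1973). Horbelt and Timmer (2003) report scaling laws faster than $n^{-1/2}$ for chaotic systems too. Under our assumptions, with an unknown initial state and a fixed noise level, no faster power law can persist as $n\to\infty$.

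## 5 Examples

### 5.1 Dissipative chaos

Let $d=3$, and let $F$ have negative divergence on a hyperbolic attractor that is not a periodic orbit. As recalled in Section 2, Assumption 2 holds for an open and dense set of such fields. For the classical fourth order method, any step $h=o\big(n^{-1/8}(\log n)^{-5/2}\big)$ gives asymptotically error free inference.

The condition $\kappa\ne0$ is mild. For a smooth function $\chi$, invariance gives $\mu_G(G\cdot\nabla\chi)=0$. Differentiating along $G=F+\varepsilon F_p$ shows that the observation function $f=F\cdot\nabla\chi$ has
$$\kappa=-\mu_F(F_p\cdot\nabla\chi).$$
So, unless the flow of $F_p$ itself preserves $\mu_F$, we have $\kappa\ne0$ for every $f$ outside a hyperplane.

For Euler's method this exception never occurs. Here $F_1=-\frac12DF\,F$. Take $\chi=|x|^2/2$ near $\Lambda$. The identity $\mu_F\big(F\cdot\nabla(x\cdot F)\big)=0$ then gives $\kappa=-\frac12\mu_F(|F|^2)\ne0$.

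### 5.2 Limit cycles

The next result is a version of the classical rate for frequency estimation. It shows that the exponent in Theorem 1(a) is sharp.

**Proposition 6.** *Suppose that Assumption 1 holds, that $\Lambda$ is a periodic orbit with irrational period, and that $f$ is not constant on $\Lambda$. Suppose that the period for $F+\varepsilon F_p$ has nonzero derivative at $\varepsilon=0$. If $h\to0$ and $h^pn^{3/2}/|\log h|\to\infty$, then $\|P_n^F-P_n^h\|\to1$.*

*Proof.* Put $\varepsilon=h^p$. As before, we may assume that $\nu$ is as in Proposition 1 and that $n\le\varepsilon^{-3/4}$, and we may replace the solver by the flow of $G_h$.

Let $\chi(t)$ be the value of $f$ along the cycle, and let $P_0$ be its least period. In the two models, the mean vectors lie within a bounded Euclidean distance of the respective closed curves
$$t\mapsto\big(\chi(i+t)\big)_{i\le n},\qquad t'\mapsto\big(\chi((1+\gamma_h)i+t')\big)_{i\le n},$$
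where $|\gamma_h|\asymp\varepsilon$.

The functions $(\chi(\cdot+x)-\chi)/\operatorname{dist}(x,P_0\mathbb Z)$ are bounded and equicontinuous, with $L^2$ norms bounded below. By equidistribution of the integers modulo $P_0$, there is $k_1$ such that, for all $t$ and $x$,
$$\sum_{i=1}^{k_1}\big(\chi(i+t+x)-\chi(i+t)\big)^2\ge c\operatorname{dist}(x,P_0\mathbb Z)^2 .$$
The shift $t'-t+\gamma_hi$ varies by $O(\varepsilon)$ over $k_1$ consecutive indices. Summing over such runs, and using $\varepsilon n\to0$, we find that the squared distance between any two points of the two curves is at least
$$c\sum_{i\le n-k_1}\operatorname{dist}(t'-t+\gamma_hi,P_0\mathbb Z)^2-Cn\varepsilon^2\ge c\varepsilon^2n^3 .$$

Each curve has a unit net with $O(\sqrt n)$ points. Choose the model whose net contains the point nearest to $\mathbf y$. By a union bound, the error probability is at most $C\sqrt n\exp(-c\varepsilon^2n^3)$, which tends to 0. ∎

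The same conclusion holds for a chaotic system driven by such an oscillator when $f$ observes only the oscillator, because a Runge–Kutta method integrates the driving equation on its own. Chaos alone is therefore not enough for Theorem 1(b).

## 6 Discussion

Capistrán, Christen and Donnet argued that solver error should be measured against observational noise. Over long windows this changes the order of the required accuracy. Bounds based on the global error ask for exponentially small steps, and comparing each numerical orbit with its shadow asks for $h^p\ll n^{-3/2}$. Under Assumptions 1 and 2, the marginal likelihood and the posterior of the parameters need only $h^p\ll n^{-1/2}$, up to logarithms. This exponent cannot in general be improved.

The result has several limits. It concerns data generated by the exact model, and it makes no claim about the posterior of $X_0$. It assumes a fixed step and exact arithmetic, and it does not address the cost of integrating over $X_0$. The constants in Proposition 4 grow quickly as $\sigma\to0$, since detours become hard to hide, so very precise data may need a long window before the improvement appears.

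Two mathematical questions remain. We do not know whether the logarithmic factors are needed, or whether the smoothness of the stable foliation can be dropped from Lemma 2. The Lorenz attractor is a natural next case: it contains an equilibrium and so falls outside Assumption 1, but its stable foliation is known to be $C^1$ (Araújo and Melbourne, 2017).
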